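# Three or Four Degrees of Freedom Force the Classical Complexity Exponent on Deterministic Methods for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projected methods treat a problem with $n$ variables and $m$ equality constraints as one with $r=n-m$ degrees of freedom. We ask how small a fixed $r$ must be for this to improve the worst case of a deterministic method. We assume bounded derivatives of orders $1,\dots,p+1$, uniformly regular constraints, a feasible start and a bounded objective gap. Up to logarithmic factors, an approximate local minimizer costs $\varepsilon^{-(p+1)/p}$ evaluations for every $r\ge3$. The same holds for an approximate Kuhn-Tucker point when $r\ge4$, and when $r=3$ and $p\ge4$. For $r\le2$ the exponent is smaller. The lower bounds need only linear constraints, or none. In particular, gradient descent has the optimal deterministic exponent already in $R^4$. Kuhn-Tucker points with $r=3$ and $p\le3$ are left open.

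**Key words:** evaluation complexity; degrees of freedom; lower bound; constrained optimization

## 1 Introduction

We study the number of evaluations that a deterministic method needs for the problem

$$\min\ f(x)\qquad\text{subject to }c(x)=0,\tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$. QIAN, FU and ZHU[1] solve (1.1) by minimizing a model in the $r=n-m$ tangential variables, with a nonmonotone acceptance test and a correction step. They obtain global convergence without a rate. This raises the question whether a small $r$ lets any such method, however nonmonotone, beat the rate that holds in all dimensions.

Without constraints that rate is $O(\varepsilon^{-(p+1)/p})$ when the $p$th derivative is Lipschitz (see [2]). CARMON et al[3] proved it optimal when the dimension grows as $\varepsilon\to0$. Fixed dimension was studied for $p=1$ by VAVASIS[4] and by BUBECK and MIKULINCER[5]. A stationary point costs $O(\log(1/\varepsilon))$ evaluations on the line [6], and HOLLENDER and ZAMPETAKIS[7] showed that it costs $\Theta(1/\varepsilon)$ in the plane. They asked about dimensions three and higher. Recently the exponent 2 was shown to be necessary, even for randomized methods, from dimension seven in [8] and from dimension six in [9]. By [9], the randomized exponent is below 2 in dimensions three, four and five. We know of no earlier lower bound with exponent 2 in these dimensions for deterministic methods that see function values.

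In this paper we obtain the following optimal exponents of $1/\varepsilon$ for deterministic methods. The assumptions and the three targets are defined in Section 2.

| Target | $r\le2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|
| local minimizer, $p\ge1$ | $<(p+1)/p$ | $(p+1)/p$ | $(p+1)/p$ |
| second order point, $p\ge2$ | $<(p+1)/p$ | $(p+1)/p$ | $(p+1)/p$ |
| Kuhn-Tucker point, $p\ge4$ | $<(p+1)/p$ | $(p+1)/p$ | $(p+1)/p$ |
| Kuhn-Tucker point, $p\le3$ | $<(p+1)/p$ | open | $(p+1)/p$ |

Together with [9], the last row shows that for $p=1$ randomization saves a power of $1/\varepsilon$ on $R^4$ and $R^5$.

Several tools are borrowed. Scanning the boundary of a region, and hiding a descending trench along a monotone path, come from [4] and [5]. An adversary that keeps an escape route open appears in LLEWELLYN, TOVEY and TRICK[10]. The smoothing in Section 3 is due to LASRY and LIONS[11].

Section 2 gives an algorithm and the upper bounds. Section 3 proves the lower bound for local minimizers and second order points, and Section 4 proves it for Kuhn-Tucker points.

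## 2 Algorithm

Let $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$, $\lambda=(A^TA)^{-1}A^Tg$, $P=I-A(A^TA)^{-1}A^T$ and $W=\nabla^2f-\sum\lambda^i\nabla^2c_i$. We write $B(x,s)$ for a closed Euclidean ball. The integers $p,r\ge1$ are fixed, $\varepsilon$ is small, and $C$ denotes constants independent of $\varepsilon$.

**Assumption 1** $f$ and $c$ are of class $C^{p+1}$, and their derivatives of orders $1,\dots,p+1$ have norm at most 1.

**Assumption 2** The starting point $0$ is feasible. At each feasible $x$, the singular values of $A(x)$ are at least $1/2$ and $f(x)\ge f(0)-1$.

An evaluation, or *query*, returns $f$, $c$ and their derivatives up to order $p$ at one point. A deterministic method chooses each query, and its output, as any function of the earlier answers. Our lower bounds remain true if derivatives of all orders are returned.

Fix $\Gamma\ge1$ and put $\rho=\Gamma\varepsilon^{1/p}$. A point $x$ with $\|c(x)\|\le\varepsilon^3$ is called

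- an *$\varepsilon$-Kuhn-Tucker point* if $\|P(x)g(x)\|\le\varepsilon$;
- an *$\varepsilon$-second order point*, for $p\ge2$, if in addition $v^TW(x)v\ge-\varepsilon^{(p-1)/p}\|v\|^2$ whenever $A(x)^Tv=0$;
- an *$\varepsilon$-local minimizer* if $f(y)\ge f(x)-\varepsilon\rho$ for all feasible $y\in B(x,\rho)$.

Measures of the last kind are used by CARTIS, GOULD and TOINT[12].

**Lemma 2.1** There is a constant $\delta_0>0$ with the following property. Let $x$ be within $\varepsilon^3$ of a feasible point, and let $Z$ be an orthonormal basis of the null space of $A(x)^T$. Near $x$ the feasible set is a graph $\chi(u)=x+Zu+A(x)\nu(u)$, $\|u\|\le\delta_0$. The derivatives of $\chi$ and of $h=f\circ\chi$ of orders $1,\dots,p+1$ are bounded by $C$. Moreover, $O(\log(1/\varepsilon))$ evaluations give $\chi(u)$ within $\varepsilon^3$, and $h(u)$ with its derivatives up to order $p$ within $C\varepsilon^3$.

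**Proof** The Jacobian is Lipschitz. Hence, with $A=A(x)$, the correction $\nu\mapsto\nu-(A^TA)^{-1}c(x+Zu+A\nu)$ is a contraction with factor $1/2$ on a ball of fixed radius. Its fixed point is $\nu(u)$. Implicit differentiation expresses the derivatives of $\chi$ and $h$ smoothly through those of $f$ and $c$ at $\chi(u)$. □

Consider the following test at $u$, where the second condition is omitted if $p=1$:

$$\|\nabla h(u)\|\le\eta,\qquad\nabla^2h(u)\succeq-(\eta/\rho)I,\qquad h\ge h(u)-\eta\rho\ \text{ on }B(u,2\rho).\tag{2.1}$$

We have $Z^T\chi'=I$, $\nabla h=\chi'^Tg$ and $\nabla^2h=\chi'^TW\chi'+O(\|Pg\|)$. So there is $\varepsilon'=\varepsilon/C$ such that (2.1) with $\eta=12\varepsilon'$ makes the computed $\chi(u)$ meet all the targets defined for this $p$.

**Algorithm**

Given $\delta\in[\rho,\delta_0/4]$.

Step 0: Set $x=0$.

Step 1: Use Taylor polynomials on a grid of mesh $(\varepsilon\delta)^{1/(p+1)}/C$ to find $\tilde h$ with $|\tilde h-h|\le\varepsilon'\delta/8$ at $0$ and on the shell $\delta\le\|u\|\le\delta+2\rho$.

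Step 2: If $\tilde h(u)\le\tilde h(0)-\varepsilon'\delta/2$ at some $u$ in the shell, replace $x$ by the computed $\chi(u)$ and go to Step 1.

Step 3: Use a grid of mesh $\varepsilon^{1/p}/C$ on $B(0,\delta+2\rho)$ to approximate $h$, $\nabla h$ and, if $p\ge2$, $\nabla^2h$, with errors at most $\varepsilon'\rho$, $\varepsilon'$ and $\varepsilon'/\rho$. Find $u\in B(0,\delta)$ at which the approximations pass (2.1) with $\eta=10\varepsilon'$. Return the computed $\chi(u)$.

**Theorem 2.2** Under Assumptions 1 and 2, a point meeting all the targets can be found deterministically with $O(\varepsilon^{-(p+1)/p}\log(1/\varepsilon))$ evaluations. If $r\le2$, the exponent can be lowered by $1/(2p(p+1))$.

**Proof** When Step 3 is reached, $h>h(0)-\varepsilon'\delta$ on the shell. So a minimizer of $h(u)+\varepsilon'\|u\|^2/\delta$ on $B(0,\delta+2\rho)$ has norm less than $\delta$, and it satisfies (2.1) with $\eta=8\varepsilon'$. Hence Step 3 finds a point, and that point satisfies (2.1) with $\eta=12\varepsilon'$.

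Each move in Step 2 lowers $h(0)$ by at least $\varepsilon'\delta/4-C\varepsilon^3$. With $S=\delta\varepsilon^{-1/p}$, the total number of grid points is therefore

$$O\big(\varepsilon^{-(p+1)/p}S^{(r-1)p/(p+1)-1}+S^r\big).$$

Take $S=\Gamma$ in general and $S=\varepsilon^{-1/(2p)}$ if $r\le2$. □

## 3 Lower bound for local minimizers

We build a function on $R^3$ while the method runs. A *landscape* is a set $\mathcal Z$ of pairs $(z,a)\in R^3\times R$ with a distinguished *bottom* $(z_*,a_*)$ and two properties. It contains all pairs $(z,\|z\|)$. From every pair, a polygonal path in $\mathcal Z$ leads to the bottom, and along it $a$ decreases at unit rate with the arclength of $z$. Define

$$G(y)=\inf_{(z,a)\in\mathcal Z}\{a+\|y-z\|^2\},\qquad\tilde G(x)=\max_y\{G(y)-4\|x-y\|^2\}.\tag{3.1}$$

Note that $a_*\le G(y)\le\|y\|$. Let $H$ be the convolution of $\tilde G$ with a fixed smooth probability density supported in $B(0,1/64)$.

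**Lemma 3.1** Each derivative of $H$ of order at least two is bounded independently of $\mathcal Z$. If $\|x-z_*\|\ge3$, then $\|\nabla H(x)\|>1/2$ or $\nabla^2H(x)$ has an eigenvalue at most $-8/9$.

**Proof** The function $\tilde G+4\|\cdot\|^2$ is convex. Since $G-\|\cdot\|^2$ is concave, $G(y)-4\|x-y\|^2-\frac43\|x\|^2$ is jointly concave, so $\tilde G-\frac43\|\cdot\|^2$ is concave. Thus $\nabla\tilde G$ is 8-Lipschitz and $\nabla^2\tilde G\preceq\frac83I$ almost everywhere. This proves the first claim.

Suppose $\|\nabla H(x)\|\le1/2$. Let $x'\in B(x,1/64)$, and let $y$ attain the maximum in (3.1) for $x'$. Then $\pi=\nabla\tilde G(x')=8(y-x')$ has norm at most $3/4$. Also $\|y-z_*\|\ge1$. Otherwise $G(y)\le a_*+1\le G(x')+1$, which gives $\|x'-y\|\le1/2$ and $\|x-z_*\|<3$.

Along a path to the bottom, $a+\|y-z\|^2$ does not increase while $\|y-z\|\le1/2$. So the infimum defining $G(y)$ may be restricted to $\|y-z\|\ge1/2$. A minimizing sequence then gives a vector $\pi'=\lim2(y-z)$ with $\|\pi'\|\ge1$ such that

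$$G(y')\le G(y)+\zeta^T(y'-y)+4\|y'-y\|^2\quad\text{for all }y'$$

holds with $\zeta=\pi'$. It also holds with $\zeta=\pi$, and hence for every $\zeta$ between them.

Therefore $y$ is the maximizer at all the points $y-\zeta/8$, which form a nontrivial segment starting at $x'$. On this segment $\tilde G=G(y)-4\|\cdot-y\|^2$. So the trace of $\nabla^2\tilde G(x')$ is at most $-8+\frac{16}3=-\frac83$ wherever it exists. Averaging over $x'$ gives the same bound for the trace of $\nabla^2H(x)$. □

**Lemma 3.2** Let $a_0\le a_*$. Suppose that every $z'\in B(z,w)$ occurs in a pair $(z',a')\in\mathcal Z$ with $a'\le a_0+w^2$. If $\|x-z\|>2w$ and $y$ attains the maximum in (3.1), then $G(y)\le a_0+\|y-z\|^2$.

**Proof** If $\|y-z\|\le w$, then $4\|x-y\|^2\le G(y)-G(x)\le w^2$, which contradicts $\|x-z\|>2w$. Hence $G(y)\le a_0+w^2+(\|y-z\|-w)^2\le a_0+\|y-z\|^2$. □

Let $\mathcal B$ be a finite family of balls. A ray is *clear* if it misses them all. A point is *free* if at least $19/20$ of the rays from it are clear. For a ball $\Omega$, let $V(\mathcal B,\Omega)$ be the set of points of $\Omega$ that lie on a clear ray from a free point of $\Omega$.

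**Lemma 3.3** Each point of $V(\mathcal B,\Omega)$ is joined to each free point of $\Omega$ by at most three segments in $V(\mathcal B,\Omega)$.

**Proof** The blocked rays from a free point cover at most $2^3/20<1/2$ of the volume of $\Omega$. So any two free points of $\Omega$ have clear rays that meet in $\Omega$. □

Let the method make queries $x_1,\dots,x_N$, where $N=2^J$. Put

$$R_j=10^6(J+1)^22^j,\qquad w_j=10\sqrt{(J+1)R_j}\le R_j/100 .$$

Let $I\subset\{1,\dots,N\}$ be a dyadic interval of length $2^j$, and call $j$ its level. Put $t(I)=\min I-1$. Let $l(i,I)$ be the level of the smallest dyadic interval containing both $I$ and $i$. Each $I$ will receive a center $o_I$. Define

$$U_{I,k}(z)=\sum_{i\le k}\frac{w_{l(i,I)}^2}{\|z-x_i\|^2},$$

$$V_{I,k}=V\big(\{B(x_i,8w_{l(i,I)})\}_{i\le k},\,B(o_I,2R_j)\big),$$

$$V_I^\circ=V\big(\{B(x_i,8w_{l(i,I)}-4w_j)\}_{i\le t(I)},\,B(o_I,3R_j)\big).$$

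A point of $B(o_I,2R_j)$ is *$(I,k)$-good* if $U_{I,k}\le3\cdot10^{-4}$ there. A ball of radius $s$ centered at distance $s'$ blocks at most a fraction $s^2/s'^2$ of the rays. So every point with $U_{I,k}\le6\cdot10^{-4}$ is free for the family defining $V_{I,k}$.

To *move* the bottom along a path $z(s)$, parametrized by arclength, means to add the pairs $(z(s),a_*-s)$ and make the last one the bottom. Start with $\mathcal Z=\{(z,\|z\|)\}$, and apply the following procedure to $\{1,\dots,N\}$ with center $0$. On entry the bottom is $(I,t(I))$-good.

Step 1: Join every point of $V_I^\circ$ to the bottom by Lemma 3.3. Add these paths to $\mathcal Z$, with heights rising at unit rate from $a_*$.

Step 2: If $I=\{k\}$, read $x_k$, move the bottom to an $(I,k)$-good point, answer from the current $H$, and return.

Step 3: Otherwise, for each half $I'$ of $I$ in turn, choose $o_{I'}\in B(o_I,R_j)$, move the bottom to an $(I',t(I'))$-good point, and apply the procedure to $I'$. Finally move the bottom to an $(I,\max I)$-good point.

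Each move uses at most three segments in $V_{I,k}$, where $k$ is the number of queries answered so far.

**Lemma 3.4** The procedure can be carried out. While it treats an interval of level $j$, the height $a_*$ falls by at most $36(j+1)R_j$.

**Proof** Let $\xi_l$ be independent and uniform in $B(0,R_l)$, and let $\Xi_j=\xi_0+\dots+\xi_j$. We maintain

$$E\,U_{I,t(I)}(o_I+\Xi_j)\le(J-j)\kappa,\qquad\kappa=3\cdot10^{-4}/(J+1).\tag{3.2}$$

In $R^3$ we have $E\|\xi_j-x\|^{-2}\le3/R_j^2$ for every $x$. So the queries with index in $I$ add at most $3\cdot2^jw_j^2/R_j^2=\kappa$ to this expectation. Hence $E\,U_{I,k}(o_I+\Xi_j)\le(J-j+1)\kappa$ for $t(I)\le k\le\max I$, and good points exist.

For a half $I'$ we have $U_{I',t(I')}=U_{I,t(I')}$. So some value of $\xi_j$ makes $o_{I'}=o_I+\xi_j$ satisfy (3.2) for $I'$. Since $U_{I,k}\le2U_{I',k}$, both ends of every move are free, and Lemma 3.3 applies. Each interval makes at most three moves of length at most $12R_j$. Summing over its dyadic subintervals gives the bound. □

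**Lemma 3.5** After $x_i$ has been answered, $H$ never changes near $x_i$.

**Proof** Let $(z,a)$ be added later, by an interval $I$ of level $j$. Let $I^+$ be the smallest dyadic interval containing $I$ and $i$, and let $l$ be its level. Then $\|z-x_i\|>4w_l$. We claim that

$$B(z,w_l)\subset V_{I^+}^\circ.\tag{3.3}$$

If $z$ was added in Step 1, then $l>j$, and so $4(w_l-w_j)\ge w_l$. Thus, for Step 1 and for moves alike, each ball defining $V_{I^+}^\circ$ has radius smaller by at least $w_l$ than the corresponding ball used for $z$. Translations by at most $w_l$ therefore carry clear rays and free points to clear rays and free points for $V_{I^+}^\circ$. The ball $\Omega$ used for $z$ lies in $B(o_{I^+},2.5R_l)$. This proves (3.3).

Let $a^+$ be the height of the bottom on entry to $I^+$, and put $a_0=a^+-36(l+1)R_l$. Then $a\ge a_0$. Before $x_i$ was answered, all of $V_{I^+}^\circ$ had been added with heights at most $a^++18R_l\le a_0+w_l^2$.

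Apply Lemma 3.2 to the landscape at the time of that answer and to any $x\in B(x_i,1)$. It shows that $(z,a)$ does not lower $G$ at the maximizer for $x$. Since $G$ can only decrease, $\tilde G(x)$ is unchanged. □

**Theorem 3.6** For each $p\ge1$ there is $\Gamma_p$ such that the following holds for $r\ge3$ and fixed $\Gamma\ge\Gamma_p$. Every deterministic method needs at least

$$C^{-1}\varepsilon^{-(p+1)/p}/\log^3(1/\varepsilon)$$

evaluations to find an $\varepsilon$-local minimizer of some problem that satisfies Assumptions 1 and 2 and has linear constraints. For $p\ge2$ the same holds for $\varepsilon$-second order points.

**Proof** Count the output as a query, and add dummy queries to reach $N$. The final bottom is good for all $N$ queries, so it is at distance more than 3 from each. By Lemmas 3.5 and 3.1, the final $H$ agrees with all answers and has a large gradient or negative curvature at every query. Its second and third derivatives are bounded. So it decreases by an absolute constant $\alpha>0$ within distance $1/2$ of every query.

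Put $\Delta=36(J+1)R_J=O(N\log^3N)$. Every pair satisfies $a\ge\|z\|-2\Delta$, so $|H(x)-\|x\||\le C\Delta$. Taylor's formula with a step of length $\sqrt\Delta$ gives $\|\nabla H\|\le C\sqrt\Delta$.

Take the largest $J$ with $\Delta\le\rho^{-(p+1)}$. Let $c(x)$ consist of the last $m$ coordinates, and let

$$f(x)=L^{-1}\rho^{p+1}H\big((x^1,x^2,x^3)/\rho\big),$$

where the procedure is run on the rescaled first three coordinates of the queries. For a large constant $L=L(p)$, Assumptions 1 and 2 hold.

Within distance $\rho/2$ of each query, $f$ decreases by $\alpha\Gamma^p\varepsilon\rho/L$. Setting the last $m$ coordinates to zero does not change $f$, and it moves an admissible output by at most $\varepsilon^3$. Also, at each query either $\|Pg\|>\rho^p/(2L)$ or there is tangential curvature at most $-8\rho^{p-1}/(9L)$. For large $\Gamma$, the output therefore meets neither target. □

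## 4 Lower bound for Kuhn-Tucker points

The function $H$ may have saddle points that are easy to find. We now construct a function $F(t,y)$ on $R\times R^d$ whose gradient is bounded away from zero at every query. We call $t$ time, and we measure distances between points of equal time.

The background of $F$ rises with $t$, and a trench descends in it along a path $y=\gamma(t)$. The trench repeatedly widens into a chamber, whose floor rises like the background and hides a narrower trench. A chamber must have holes at earlier queries. Each hole is prolonged along a flow, which prevents saddle points. The flow expands and carries old holes out of the chamber, so that they cannot block the trench.

We use one of the two parameter sets

$$(d,\theta,q,\omega)=(3,\tfrac12,1.15,0.84)\quad\text{or}\quad(2,\tfrac15,1.4,0.71).$$

In both, $q\theta<\omega<1/q$, and each of the following numbers is at most $-0.01$:

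$$\begin{aligned}
b&=2/q+(d-1)q\theta-d,& e_1&=1+d(\theta-\omega),\\
e_2&=1+\omega+(d-1)q\theta-d,& e_3&=1+d(q\theta-1),\\
e_4&=b+2/q^2-1/q-q\theta,& e_5&=(d-1)(q^{-3}-q^{-2})+(d-2)(q^{-2}-q\theta).
\end{aligned}$$

The scales are now defined anew. Let $R_0$ be a large constant, $Q_0=1$, $\kappa=0.001$, and

$$K_j=\lceil R_{j-1}^{q-1}\rceil,\quad R_j=21K_jR_{j-1},\quad Q_j=K_jQ_{j-1},$$

$$D_j=R_j^\omega,\quad w_j=5R_{j+1}^\theta,\quad\eta_j=R_j^{-\kappa}.$$

Then $R_j\asymp R_{j-1}^q$, $Q_j\le R_j$ and $w_j\ll D_j\ll R_{j-1}$. The constants $C$ in Lemmas 4.1 to 4.4 do not depend on $R_0$.

Fix a smooth $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\sigma'\le2$ on $(0,1)$. Put $\psi(s)=1-\sigma(s-1)$. The parameters $u,v$ range over the unit ball of $R^d$, and probabilities refer to the uniform measure there.

**Stages and routes.** A *stage* of level $j$ is a time interval of length $4R_j$ with an *axis* $o=o^++R_jv$, where $o^+$ is the axis of its parent of level $j+1$. Inside a stage we measure time from its start, and we write $R,R',D,w$ for $R_j,R_{j-1},D_j,w_j$.

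For $j\ge1$ the *parts* of a stage are the *opening* $[0,R]$, then $3K_j$ *cycles* of length $7R'$, then the *exit* $[2R,4R]$. Let $\tau$ be the time within a cycle. The interval $R'\le\tau\le5R'$ is its *slot*. A cycle is *used* if a child stage occupies the slot. Put

$$a(t)=o+\sigma(t/R-2)(o^+-o),\qquad
\mu(t)=\begin{cases}D\sigma(t/R)&\text{in the opening},\\ D+(R'-D)\sigma(\tau/R')&\text{in a cycle},\\ D+(R-D)\sigma(t/R-2)&\text{in the exit}.\end{cases}$$

Let $\Lambda=(R'/D)^k\mu$, where $k$ is the number of completed cycles. Then $\Lambda$ is smooth and nondecreasing. Put $\xi(t,y)=(y-a(t))/\Lambda(t)$. Let $X$ be the time derivative along the curves on which $\xi$ is constant. As a vector field, $X$ is bounded where $\|y-a\|\le21\mu$.

The *route* with parameter $u$ is $a(t)+\nu(t)u$. Here $\nu=\mu$ in the opening and the exit, $\nu=D$ in an unused cycle, and in a used cycle

$$\nu=D+(R'-D)\big(\sigma(\tau/R')-\sigma(\tau/R'-5)\big).$$

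At level 0 the route is $o+\sigma(t/R_0-\iota)(o^++R_0u-o)$, with $\iota\in\{0,3\}$. Thus a route starts on the parent's route $v$ and ends on the parent's route $u$. The path $\gamma$ will always follow a route of the innermost stage.

**Obstacles and chambers.** A new stage receives *obstacles* of three kinds. Its *query obstacles* are the queries answered since the creation of its parent whose times lie in the stage. Its *pillars* and *fins* are sets, constant in time, which the parent supplies in Lemma 4.2(ii).

Put $\alpha=w/\|y-o\|$ for a query obstacle $(t,y)$, and $\alpha=\min\{1,s/\|y-o\|\}$ for a pillar $B(y,s)$. A stage of level $j\ge1$ is *regular* if the following hold.

(a) No obstacle comes within $1000w$ of $o$, and no fin comes within $21R'$ of $o$.

(b) $\sum\alpha^{d-2}\le\eta_j$ over the pillars that come within $21R'$ of $o$. For $d=2$ this says that there are none.

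(c) Over the query obstacles within $100D$ of $o$ we have $\sum\alpha^{d-1}\le\eta_j$. Over those within $21R'$ we have $\sum\alpha^{d-1}\le K_jR^{b+\kappa}$.

(d) With probability at least $1-\eta_j$, the route stays farther than $12w$ from all obstacles during the exit.

At level 0 we require only (d), during the whole stage.

Let a stage of level $j\ge1$ be regular. Cut each part into *periods* $I$ on which $\lfloor\log_2\mu\rfloor$ is constant, and let $t_I$ be the start of $I$. A point $z=(t_z,y_z)$ of an obstacle is *active* if $\|y_z-a(t_z)\|\le21\mu(t_z)$. If $I$ contains an active point, then $\mu(t_I)\ge20w$ by (a). Hence $\Lambda(t)\ge\Lambda(t_I)/2$ for $t\ge t_I-3w$. The *shadow* of an active point $z$ in $I$ is

$$\{(t,y):\ t\ge t_I-3w,\ \ \|\xi(t,y)-\xi(z)\|\le12w/\Lambda(t_z)\}.$$

By mollification, choose $\chi_I(\xi)\in[0,1]$ equal to 1 within $w/\Lambda(t_I)$ of the values $\xi(z)$ of the active points in $I$, and equal to 0 beyond three times that distance. Put

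$$\Pi=\prod_I\big[1-\sigma((t-t_I)/w+2)\,\chi_I(\xi)\big].$$

In the opening and the cycles, let $E=\psi(\|y-a\|/(10\mu))$, except that for $\tau\ge6R'$ we interpolate with weight $\sigma(\tau/R'-6)$ to $\psi(\|y-a\|/(10D))$. In the last cycle we interpolate to $\psi(\|y-a\|/(2D))$ instead. In the exit, let

$$E=(1-\sigma(t/R-3))\,\psi(\|y-a\|/(2\mu)).$$

The *chamber* of the stage is $\Phi=E\Pi$, extended by zero to other times.

**Lemma 4.1** The chamber of a regular stage vanishes near every obstacle and outside $B(o^+,5R)$. It satisfies $X\Phi\le0$ and $\|\nabla^i\Phi\|\le C_i\min\{w,\mu\}^{-i}$. If $(t,y)$ lies in no shadow, then $\Pi(t,\cdot)=1$ on $B(y,w)$.

**Proof** Near an active point a factor of $\Pi$ vanishes, and near any other obstacle point $E$ vanishes. The bound on the support follows from the formulas for $E$. Both $E$ and each factor of $\Pi$ are nonincreasing along $X$. The last claim follows from $3w/\Lambda(t_I)+w/\Lambda(t)\le10w/\Lambda(t_z)$.

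The $i$th derivatives of $a$ and $\mu$ are $O(\mu^{1-i})$. This gives the bound for $E$. It also shows that, on the support of $E$ and for $t\ge t_I-2w$, the $i$th derivatives of $\chi_I(\xi)$ are $O(w^{-i}\Lambda(t_I)/\Lambda(t))$ for $i\ge1$. Each dyadic range of $\Lambda$ meets a bounded number of periods. So these bounds sum to $O(w^{-i})$, and only boundedly many factors are being switched on at any time. The product rule completes the proof. □

The *load* of a cycle is $\sum\alpha^{d-1}$ over the active query obstacles that lie in the cycle or whose shadows meet $B(o,21R')$ during its slot.

**Lemma 4.2** In a regular stage of level $j\ge1$ the following hold.

(i) At most $K_j$ cycles have load greater than $R^{b+2\kappa}$.

(ii) During the slot of any other cycle, the shadows within $B(o,21R')$ are covered by two families. The first consists of balls of radii $300\alpha R'$, with $\alpha\ge w/(21R')$ and $\sum\alpha^{d-1}\le R^{b+2\kappa}$. The second consists of $C\alpha R'$-neighborhoods of segments of length $21R'$, with $\alpha\ge w_{j+1}/(42R')$ and $\sum\alpha^{d-2}\le\eta_j$. These are, respectively, the pillars and the fins of a child in that slot.

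(iii) Suppose a piece of route passes through at most two used cycles, each of load at most $R^{b+2\kappa}$. Then it meets a shadow with probability at most $C\eta_j$.

**Proof** Let $z$ be active and lie before the exit. At time $t$ its shadow is the ball $B(y_z-o,12w)$, dilated by $\Lambda(t)/\Lambda(t_z)\ge1/4$ and translated by $a(t)$. So the shadow of a query obstacle or of a pillar lies in a fixed cone of angle $C\alpha$ with vertex $a(t)$. Here we use that pillars have radius at least $w_{j+1}$, by (ii) for the parent. By (a), fins have no active points before the exit. Shadows of points in the exit begin after the last slot.

Each cycle dilates a shadow by $R'/D\ge R^{0.004}/C$. So a query obstacle contributes to a bounded number of loads, and (c) gives (i).

In a slot $\Lambda$ is constant. The shadow of a query obstacle that meets $B(o,21R')$ has its center within $22R'$ of $o$, and so has radius at most $300\alpha R'$. The cones of the pillars give the second family, by (b). This proves (ii).

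For (iii), note that $\xi$ is constant along the route from time $2R-3w$ on. So (d) covers all shadows of points in the exit. Any other shadow is met only if the direction of $u$ lies in its cone, which has probability $O(\alpha^{d-1})$. Conditions (b) and (c) cover the pillars and the query obstacles within $100D$ of $o$.

Each remaining active query obstacle lies in a cycle. Its shadow stays farther than $D$ from $a(t)$, and after that cycle it stays farther than $\mu(t)$. So it can meet the route only if its cycle is used. These obstacles contribute at most $CR^{b+2\kappa}\le C\eta_j$. □

A cycle of a stage of level $j$ is *light* if its load is at most $R_j^{b+2\kappa}$ and a child placed in it would have fewer than $Q_{j-1}$ query obstacles.

**Lemma 4.3** A stage of level $j$, placed in a light cycle of a regular parent with random $v$, fails to be regular with probability at most $CR_j^{-\kappa(q-1)}$.

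**Proof** Write $R^+=R_{j+1}$. Let $\alpha_P$ and $\alpha_F$ be the numbers attached to the pillars and fins by Lemma 4.2(ii) for the parent. The density of $o$ is at most $CR^{-d}$.

Condition (a) fails with probability at most

$$C\Big[Q_j(w/R)^d+\sum\alpha_P^d+\sum(\alpha_F+R'/R)^{d-1}\Big].$$

Since $e_5<0$, we have $(R'/R)^{d-1}\le C(w_{j+2}/R)^{d-2}\le C\alpha_F^{d-2}$. So this probability is at most

$$C\big[R^{e_3}+(R^+)^{b+2\kappa}+\eta_{j+1}\big].\tag{4.1}$$

Integration in polar coordinates bounds the expected sum in (b) by

$$C\sum\big[\alpha_P^d+\alpha_P^{d-2}(R'/R)^2\big]\le C\big[(R^+)^{b+2\kappa}+(R^+)^{e_4+2\kappa}\big],$$

where we used $\alpha_P\ge w_{j+1}/(21R)$.

Over the query obstacles within distance $s$ of $o$, the expected value of $\sum\alpha^{d-1}$ is at most $CQ_jw^{d-1}s/R^d$. For the two radii in (c), this is at most $CR^{e_2}$ and $CK_jR^b$.

For (d), take $u$ and $v$ independent. During the exit the route traverses a segment of length $O(R)$, and its position at each time has density at most $CR^{-d}$. Sample the segment at $O(R/s)$ points. The route then comes within $s$ of a given point of $R^d$ with probability $O((s/R)^{d-1})$, and within $s$ of a given segment of length $O(R)$ with probability $O((s/R)^{d-2})$. A query obstacle matters at one time only, and contributes $O((w/R)^d)$. So the expected failure probability in (d) is bounded by (4.1). The same argument applies at level 0.

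Markov's inequality now gives the result, since $\eta_{j+1}/\eta_j\le CR^{-\kappa(q-1)}$. □

**The function.** We start from a *top* stage of level $J+1$ with axis $0$ and starting time $0$. It has no obstacles and no chamber, and it counts as regular. Its opening is shortened to $[0,100R_J]$, with $\nu=D_{J+1}\sigma(t/R_J-99)$. It will have $K\le K_{J+1}$ children. Every other stage of level $j\ge1$ will have $K_j$ children.

Return to global time. Put $\varrho=\|y-\gamma(t)\|$ and $\psi_s=\psi(\varrho/(1+t-s)^\theta)$ for $0\le s\le t$. During its time interval, a stage $S$ with a chamber *owns* all $s$ between the start of its parent and its own start. Let $L_S$ be the length of this range. Put $\varphi_s=\psi_s+(1-\psi_s)\Phi_S$ while $S$ owns $s$, and $\varphi_s=\psi_s$ otherwise. Define

$$F=\beta-\sigma(t)\Big[\psi(\varrho)+2\int_0^t\varphi_s\,ds\Big],\qquad\beta=t+2\int_0^{\sqrt{1+\|y\|^2}+1-t}\sigma(s)\,ds.\tag{4.2}$$

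Here $\beta\ge1$, and $\beta=t$ where $\|y\|\le t-2$. During a stage of level $j\ge1$,

$$\psi_s=0\ \text{ for }\varrho\ge0.9w_{j-1},\quad\text{if }s\text{ is not earlier than the start of the stage}.\tag{4.3}$$

We answer $N=KQ_J$ queries as follows, starting at Step 1 with $S$ the top stage.

Step 1: Take the next light cycle of $S$ and choose $u$. Extend $\gamma$ along the routes with parameter $u$, first through the rest of any stages just finished, then through $S$ to the slot of that cycle. Create a child there with $v=u$. If the child has positive level, repeat Step 1 with the child as $S$.

Step 2: A stage of level 0 has just been created. Read the next query $z$. If its local time is at most $2R_0$, take $\iota=3$ and extend $\gamma$ to local time $3R_0$. Otherwise take $\iota=0$. If $\gamma$ is now known beyond $t_z$, answer from (4.2). If not, answer from

$$F^\circ=\beta-2\sum L_S\Phi_S,\quad\text{summed over the chambers created so far}.\tag{4.4}$$

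Step 3: Let $S$ be the lowest current stage that still needs a child. Declare the current stages below it finished, and go to Step 1.

Each $u$ in Step 1 must satisfy three conditions.

(U1) The new piece of $\gamma$ meets no shadow of the stage whose route it is following. At level 0 it meets no obstacle.

(U2) Consider $S$ or a stage just finished, of level $j\ge1$. Its route with parameter $u$ is farther than $w_{j-1}$ from each query answered since its creation whose time lies in that stage and in the new piece.

(U3) The new child is regular.

After the last answer we choose $u$ once more, subject to (U1) and (U2), and follow the top route through one further unused cycle. There we multiply the bracket in (4.2) by $1-\sigma(\tau/R_J)$, and afterwards we set $F=\beta$. Let $T$ be the end of that cycle.

**Lemma 4.4** For large $R_0$ the construction can be carried out, with $T\le CKR_J$. The final $F$ agrees near each query with the function from which that query was answered.

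**Proof** A stage of level $j$ skips at most $K_j$ cycles because of their load. It skips fewer than $K_j$ because of queries, since each such slot contains $Q_{j-1}$ of them. So $3K_j$ cycles suffice. Likewise the top stage needs at most $2K+1$.

Since $\nu\ge D_j$ after the opening, (U2) fails at level $j$ with probability at most $Q_j(w_{j-1}/D_j)^d\le CR_j^{e_1}$. With Lemmas 4.2(iii) and 4.3, the total failure probability is at most $C\sum_jR_j^{-\kappa(q-1)}<1$. So $u$ exists.

Next, $\gamma$ meets no shadow of any stage. Outside used slots this is (U1). Inside a used slot it follows by induction on the level, because the shadows there are obstacles of the child. Moreover $\|\gamma-a\|\le2\mu$, so by (a) the path also keeps away from inactive obstacle points. With Lemma 4.1 and the formulas for $E$, we obtain three facts for each stage with a chamber.

- The ball $B(\gamma(t),w)$ contains no obstacle, and $\Pi=1$ on it.
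- For local times in $[R,3R]$, $\Phi=1$ on this ball.
- The chamber of a child is nonzero only where $\Phi=1$.

Answers from (4.2) never change. Let $z$ be answered from (4.4). Among the stages of positive level existing at that moment, let $S$ be the innermost one containing $t_z$, and let $j$ be its level. If a later child of $S$ contains $t_z$, then $z$ is one of its obstacles. So all later chambers vanish near $z$.

The final path is farther than $w_{j-1}$ from $z$. If such a child exists, this is the first fact. Otherwise it is (U2), where for $t_z$ in the current stage of level 0 we use that $\iota=0$. By (4.3), $\psi(\varrho)$ and all $\psi_s$ with $s$ after the start of $S$ vanish near $z$.

For earlier $s$, the second fact shows that $\varphi_s$ equals the chamber of its owner, unless the owner is $S$ and the local time is at least $3R_j$. In that case $\gamma$ lies on the route of the parent of $S$. Then (U2) for the parent gives $\varrho>w_j$, so $\psi_s$ vanishes near $z$. Hence $F=F^\circ$ near $z$. □

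**Lemma 4.5** We have $F\ge-CT$ and $\|\nabla^iF\|\le C_iT^{\max\{1-i\theta,0\}}\log T$ for $i\ge1$. At every query, $\|\nabla F\|\ge1/C$.

**Proof** The first bound is clear. The product $(1-\psi_s)\Phi_S$ vanishes near the start of $S$, and to infinite order at its end, so $F$ is smooth.

Put $\ell=(1+t-s)^\theta$. We claim that $\|\nabla^i\varphi_s\|\le C_i\ell^{-i}$. If the owner of $s$ is in a cycle, then $\varphi_s=\Phi$ and $\ell\le w$, so Lemma 4.1 applies. In all other cases the route being followed varies on a time scale of at least $\ell$. Then $\|\gamma^{(i)}\|\le C_i\ell^{1-i}$, and the claim holds for $\psi_s$. It also holds for $(1-\psi_s)\Phi$, because $\ell\le\min\{w,21\mu\}$ on its support. Integration over $s$ gives the bound for $F$. The final cutoff preserves it, since $R_J\ge T^\theta$.

We show that $\|\nabla F\|\ge1/C$ at every point before the final cutoff. First let $t\ge99R_J$ and $\|y\|\le6R_J$, so that $\beta=t$. Consider the chambers of the stages containing $t$. A chamber equal to 1 at the point makes the terms it owns equal to 1, with zero gradient.

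Suppose the outermost chamber $\Phi_S$ that is less than 1 at the point exists, and that $\varrho\ge w$ for its stage. This is always so if a chamber other than the innermost is less than 1. By (4.3) and the three facts above, all remaining terms vanish with their gradients. So $\nabla F=\nabla t-2L_S\nabla\Phi_S$. Hence $XF\ge1$ on the support of $\Phi_S$, and $\partial_tF=1$ off it.

Otherwise at most the innermost chamber contributes, and if it does then $\varrho<w$ and $\Pi=1$. Let $D_t=\partial_t+\gamma'^T\nabla_y$, and let $\partial_\varrho$ be the radial derivative about $\gamma(t)$. Then

$$0\le D_t\psi_s\le-2\,\partial_\varrho\psi_s.$$

In the opening, $E$ varies only where $\|y-o\|\ge10\mu$, while $\|\gamma-o\|\le\mu$. So $|D_tE|\le-C\partial_\varrho E$ there. After the opening, $E$ is a nonincreasing function of $t$ alone on $B(\gamma,w)$, and its coefficient $1-\psi_s$ vanishes for $\varrho\le2$. Since $\varphi_t=\psi(\varrho)$, we obtain

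$$\partial_\varrho F\ge|\psi'(\varrho)|,\qquad
\begin{cases}|D_tF-1+2\psi(\varrho)|\le C\partial_\varrho F,&\varrho\le2,\\ D_tF\ge1-C\partial_\varrho F,&\varrho\ge2.\end{cases}\tag{4.5}$$

Now $|\psi'|$ is bounded below where $1/4\le\psi\le3/4$, and $|1-2\psi|\ge1/2$ elsewhere. So (4.5) gives $\|\nabla F\|\ge1/C$.

In the remaining region there is no chamber, and either $\gamma=0$ or the bracket in (4.2) vanishes. For $t\le1$ we have $\partial_tF\le-1$. For $t\ge1$, use the radial derivative about $0$. The integral in $\beta$ adds a nonnegative term to it, and a nonpositive term to $\partial_tF$. For $\|y\|\ge1$ the second term is at most $\sqrt2$ times the first in size, so the argument from (4.5) still applies. For $\|y\|\le1$ we have $\partial_tF\le-1$.

Finally, near queries at or after the cutoff we have $F=\beta$ by Lemma 4.4. The same computation gives $\|\nabla\beta\|\ge1/C$ for $t\ge99R_J$. □

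**Theorem 4.6** Let $r\ge4$ and $p\ge1$, or let $r=3$ and $p\ge4$. Every deterministic method needs at least

$$\varepsilon^{-(p+1)/p}/\log^C(1/\varepsilon)$$

evaluations to find an $\varepsilon$-Kuhn-Tucker point of some problem that satisfies Assumptions 1 and 2 and has linear constraints.

**Proof** Use the first parameter set if $r\ge4$ and the second otherwise. Then $d+1\le r$ and $\theta\ge1/(p+1)$. Put $L=C_1\log(1/\varepsilon)$ and $\delta=(C_1L\varepsilon)^{1/p}$, where $C_1$ is a large constant. Since $R_{J+1}=21K_{J+1}R_J$, we can choose $J$ and $K$ so that $KR_J\asymp\delta^{-(p+1)}$ and $T\le\delta^{-(p+1)}$.

Let $c(x)$ consist of the last $m$ coordinates, and let

$$f(x)=L^{-1}\delta^{p+1}F\big((x^1,\dots,x^{d+1})/\delta\big),$$

where the construction is run on the rescaled queries and the output counts as a query. For $1\le i\le p+1$ we have $\delta^{p+1-i}T^{\max\{1-i\theta,0\}}\le1$. So Lemma 4.5 gives Assumptions 1 and 2. It also gives $\|Pg\|\ge\delta^p/(CL)>\varepsilon$ at all $N$ queries.

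Finally $N=KQ_J=KR_J/(21^JR_0)$, and $J=O(\log\log(1/\varepsilon))$. □

Theorems 2.2, 3.6 and 4.6 prove the table of Section 1. Three is exactly the least number of degrees of freedom that forces the exponent $(p+1)/p$ for local minimizers, for second order points, and for Kuhn-Tucker points when $p\ge4$. For Kuhn-Tucker points with $p\le3$ this number is three or four, and we have not decided which.
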